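\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Fact}[Theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\esopt}{\widehat{\mathsf{Opt}}}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
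\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Deterministic Identity-Blind Pricing for\\ Online Resource Allocation:\\ A Tight $1-1/e$ Bound for Large Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online resource allocation, a seller with limited supplies of $m$ resources posts prices to $n$ independent, non-identical buyers who come in an unknown order, and aims to maximize welfare. Teng and Wang \cite{TW26} recently showed that, when budgets are large, pricing queries suffice to learn near-optimal prices that ignore who is buying. Their mechanism draws a fresh \emph{random} price vector for every buyer.

We determine how much is lost without this randomness. We consider deterministic rules whose prices may depend on the entire sales history, but not on the identities of the buyers. First, we show that such rules cannot guarantee more than a $1-1/e$ fraction of the optimal welfare, however large the budgets are. This holds in a fully known market of unit-demand buyers with $0/1$ values, even if the seller breaks ties by a priority order of its choice, common to all buyers. It also holds for tie-free distributions when the rule is learned from a bounded number of pricing queries. Second, we give such a rule with ratio $1-1/e-O(\eps)$ for arbitrary requests, including complementarities, when the distributions are known and budgets are $\Omega(\eps^{-2}\log(m/\eps))$. Given an estimate of the optimum within a factor $\beta$ and budgets $\Omega(\eps^{-2}\log(nm\beta/\eps))$, the rule can be learned from $\mathrm{poly}(n,m,\beta,1/\eps)$ pricing queries.
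\end{abstract}

\section{Introduction}

Suppose a seller holds many units of each of $m$ resources and faces $n$ buyers, one at a time. Each buyer sees a price for every resource, takes the combination she likes best, and leaves. The requests are independent but not identically distributed, and the seller does not know in which order the buyers will come. The goal is to maximize \emph{welfare}, the total value that the buyers receive.

With large budgets, posted prices can be almost optimal. Ghuge, Singla, and Wang \cite{GSW25} achieve this with adaptive prices that use knowledge of the arrival order. Teng and Wang \cite{TW26} remove the need for that knowledge, and never look at a buyer's identity. They give two mechanisms, and each relies on a source of randomness.
\begin{itemize}
\item \emph{Randomness in the values:} Their static prices require \emph{generic} (tie-free) distributions, and are learned from full samples.
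\item \emph{Randomness in the prices:} Their anonymous prices work for all distributions and need only pricing queries, but what a buyer is charged depends on a lottery.
\end{itemize}

They explain why one fixed price vector cannot replace the lottery. A deterministic seller, however, is not limited to one price vector. It can watch the sales and adjust every price after every buyer, following a published formula that treats all buyers alike. It could, for instance, cycle through the price vectors of the lottery and correct any imbalance as it appears. With very large budgets there is ample time for such corrections. This leads to the following question.

\begin{quote}
\emph{How much welfare can \textbf{deterministic} prices guarantee under an \textbf{unknown} arrival order, if they may depend on the \textbf{whole sales history} but not on who the buyers are?}
\end{quote}

\subsection{Model}

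We use the model of \cite{TW26} and add one class of mechanisms.

\subsubsection{Online Resource Allocation}

Resource $j\in[m]$ has budget $B_j\le n$, and $\B=(B_1,\dots,B_m)$. Buyer $i\in[n]$ independently draws a request $(v_i,\ba_i,\Theta_i)$ from a distribution $\D_i$. Each decision $\theta$ in the finite set $\Theta_i$ has value $v_i(\theta)\ge0$ and consumption $\ba_i(\theta)\in[0,1]^m$. The null decision $\phi$ has zero value and zero consumption. The benchmark $\opt\in(0,\infty)$ is the optimum of the configuration LP: the largest expected welfare of a randomized assignment of decisions to requests whose expected consumption is at most $\B$. For prices $\bl\in\R^m_{\ge0}$, let
\[
U_i(\bl):=\E\Big[\max_{\theta\in\Theta_i}\ v_i(\theta)-\ip{\bl}{\ba_i(\theta)}\Big].
\]
Weak duality gives $\ip{\bl}{\B}+\sum_iU_i(\bl)\ge\opt$.

A \emph{matching market} is an instance with deterministic requests in which each buyer has a set of \emph{acceptable} resources. She may take one unit of one acceptable resource, for value $1$, or take nothing. An instance is \emph{generic} if, at each fixed price vector, each buyer's decisions have distinct utilities almost surely.

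\subsubsection{Pricing Mechanisms}

An arriving buyer maximizes her utility among the decisions that fit in the remaining inventory. The \emph{sales history} is the sequence of consumption vectors so far. It includes a zero vector for each buyer who bought nothing.
\begin{itemize}
\item \textbf{Blind rule.} A deterministic map from sales histories to price vectors. It may be tailored to the instance in any way.
\item \textbf{Priority rule.} In a matching market, a deterministic map from sales histories to strict orders on $[m]\cup\{\phi\}$. The arriving buyer takes the first option that is either $\phi$ or an acceptable resource with a unit left.
\end{itemize}
In a matching market, a blind rule acts as a priority rule once ties are broken by a common order. That order may depend on the history and may be chosen by the seller. Our lower bound is proved for all priority rules. Our positive result lets each buyer break ties arbitrarily, based on her own request and the past.

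The arrival order is a permutation fixed in advance. It may depend on the instance and on the rule, but not on the realized requests.

\subsubsection{Learning from Queries}

A \emph{pricing query} names a buyer $i$ and a price vector. It returns a utility-maximizing decision of a fresh request from $\D_i$, together with its consumption but not its value. As in the analysis of \cite{TW26}, ties in queries are broken consistently. A \emph{learner} is given $\esopt$ and $\beta$ with $\esopt\le\opt\le\beta\cdot\esopt$, makes queries, and outputs a blind rule. The learner itself may be randomized.

\subsection{Main Results}

For large budgets, the answer to our question is exactly $1-1/e$. Our main result is the lower bound.

\begin{Theorem}[Informal Theorems \ref{thm:lower} and \ref{thm:lower-query}]\label{thm:intro-lower}
For every $\eta>0$ there is an $m$ such that, for \textbf{every} integer budget $B\ge1$, some fully known matching market with $m$ resources has the following property. Every blind rule, with ties broken by a common order, obtains at most $(1-1/e+\eta)\cdot\opt$ in some arrival order. Moreover, for every learner with a bounded number of pricing queries, there is a \textbf{generic} unit-demand instance on which its output obeys the same bound with probability at least $1-\eta$.
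\end{Theorem}

On these instances the mechanism of \cite{TW26} has ratio tending to $1$ as $B$ grows. So its randomness cannot be replaced by adaptivity, by larger budgets, or by more queries.

In a matching market with large budgets, the ratio $1-1/e$ is already attained by favoring the least-sold resource, which requires no knowledge of the buyers \cite{KP00}. Theorem \ref{thm:intro-lower} therefore says that complete knowledge of such a market is worth nothing, in the worst case, to a deterministic seller who cannot see identities.

Our second result shows that general requests are no harder than matching markets.

\begin{Theorem}[Informal Theorem \ref{thm:upper}]
For arbitrary known request distributions and budgets $\Omega(\eps^{-2}\log(m/\eps))$, some blind rule obtains expected welfare $(1-1/e-O(\eps))\cdot\opt$ in every arrival order. With budgets $\Omega(\eps^{-2}\log(nm\beta/\eps))$, such a rule can be learned with probability $1-\eps$ from $\mathrm{poly}(n,m,\beta,1/\eps)$ pricing queries.
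\end{Theorem}

\subsection{Technical Overview}

\noindent\textbf{Ideas for the lower bound.} The classical $1-1/e$ bound for online matching \cite{KVV90} hides the graph. We must reveal the graph and can hide only the order, which an adaptive seller may try to infer from the sales. The proof has three parts.
\begin{itemize}
\item \textbf{A market with many weak points.} Resources and buyers carry sets of \emph{features}, and a buyer accepts a resource if she has all of its features. Buyers have slightly more features than resources. For any feature $k$, once the buyers with $k$ have left, the unsold units with $k$ are wasted. So we want these buyers to come first and to buy mostly resources without $k$.
\item \textbf{Writing the history before choosing the buyers.} We construct a sales history that does not depend on $k$. We then show that, for most $k$, this same history is produced by a group of buyers that contains almost everyone with feature $k$. The seller cannot react to $k$, because we choose $k$ afterwards.
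\item \textbf{A lemma on monotone functions.} To explain a sale by a buyer with $k$, we must check that adding $k$ to her features does not give her a better option. This reduces to a statement about a monotone function $h$ on sets. Suppose a random set can be shrunk to a noticeably sparser, well-spread random set without changing $h$. Then adding one random element rarely changes $h$. The statement must hold however many values $h$ takes, because $h$ records a time in the sales history.
\end{itemize}

\medskip\noindent\textbf{Ideas for the pricing rule.} The rule holds a reservation for each buyer's expected bundle, and prices each resource exponentially in the amount sold or reserved. It never learns who has arrived, so it cannot cancel reservations on arrival. Instead it shrinks a reservation, permanently, when the bundle becomes too expensive. The shrinking is paid for by revenue, and whatever is left of a reservation guarantees utility to its buyer.

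\subsection{Discussion on the Assumptions}

\subsubsection{Why Must the Seller Be Blind?}
A seller who knows which buyers remain can obtain the optimum in every matching market with deterministic prices \cite{CEFF16}. So can a seller who breaks each buyer's ties separately, since it can assign her a resource outright. This is why the lower bound hides identities and uses a common tie-breaking order.

\subsubsection{Why Ties or Queries?}
For generic distributions with sample access, static prices are near-optimal \cite[Theorem 2.1]{TW26}. A lower bound must therefore drop genericity or drop sample access. Theorem \ref{thm:intro-lower} shows that dropping either one lowers the best deterministic guarantee to $1-1/e$.

\subsubsection{What Remains Open?}
Our $m$ is triply exponential in $\mathrm{poly}(1/\eta)$, and we do not know how fast the best ratio approaches $1-1/e$ as $m$ grows. We also do not know whether a number of hidden random bits depending only on $\eps$ suffices for ratio $1-\eps$.

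\subsection{Related Work}

\noindent\textbf{Pricing Known Matching Markets} Cohen-Addad, Eden, Feldman, and Fiat \cite{CEFF16} give the $2/3$ bound for static prices discussed in \cite{TW26}. Eden, Feige, and Feldman \cite{EFF22} show that some fixed priority order always achieves $0.51$, and point out that the bound of \cite{KVV90} does not apply to known graphs. Chan, Tang, and Xue \cite{CTX23} study a fractional variant. These bounds concern a priority order that is fixed in advance. The difficulty we address is that the order may change after every buyer.

\medskip\noindent\textbf{Supply-Based Pricing} Chawla, Dang, Huang, and Wang \cite{CDHW25} let each item's price depend on its own remaining supply. For XOS buyers and arbitrary tie-breaking, they obtain $1-(B/(B+1))^B$, which tends to $1-1/e$. Our lower bound shows that no blind rule improves on this limit. Our pricing rule extends the limit beyond XOS buyers, at the cost of a logarithmic budget and prices that depend on other resources.

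The closest impossibility results are due to Huang \cite{Hua26}, who proves bounds of $1/2$ for static prices and $2\sqrt2-2\approx0.828$ for supply-based prices. They allow randomized prices, but need a number of items exponential in the supply and do not cover general dependence on the history. Huang also obtains deterministic guarantees above $1-1/e$ for known generic unit-demand distributions. Theorem \ref{thm:lower} shows that genericity is necessary for those guarantees.

\medskip\noindent\textbf{Sources of Our Techniques} The stages of our lower bound follow the triangular instance of \cite{KVV90}. High-dimensional graphs that contain many candidate hard instances appear in streaming lower bounds \cite{GKK12,Kap13}, where the obstacle is memory. Our lemma on monotone functions is in the spirit of Friedgut's junta theorem \cite{Fri98}, although we prove it directly. The pricing rule combines exponential prices \cite{AAP93,GSW25}, the exponential trade-off function of \cite{MSVV07}, and the split of welfare into revenue and utility \cite{FGL15}. The term ``identity-blind'' comes from work on online selection \cite{EFT24}, in which values are observed.

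\section{Lower Bound for Blind Rules}\label{sec:lower}

This section proves our main result.

\begin{Theorem}\label{thm:lower}
For every $\eta>0$ there is an integer $m$ such that the following holds for every integer $B\ge1$. There is a matching market with $m$ resources of budget $B$, with $n=mB$ buyers and $\opt=n$, in which every priority rule sells at most $(1-1/e+\eta)\cdot n$ units in some arrival order.
\end{Theorem}

\subsection{Proving Theorem \ref{thm:lower}}

\noindent\textbf{Notations.} Let $\mu_p^V$ be the law of the random subset of $V$ that contains each element independently with probability $p$. We write $X+k$ for $X\cup\{k\}$ and $X-k$ for $X\setminus\{k\}$. For $p<q$, to \emph{thin} a set is to keep each of its elements independently with probability $p/q$. Thinning turns $\mu_q^V$ into $\mu_p^V$.

\medskip\noindent\textbf{The market.} Let $L\ge2$ and $d>L$ be integers, chosen later as functions of $\eta$. Set
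\[
q=\frac1L,\qquad p=\frac1L-\frac1{L^2},\qquad m=L^{2d},\qquad n=mB.
\]
For every $S\subseteq[d]$ there are $m\cdot\mu_p^{[d]}(S)$ resources with \emph{label} $S$. For every $T\subseteq[d]$ there are $N(T):=n\cdot\mu_q^{[d]}(T)$ buyers of \emph{type} $T$. These counts, and also $qN(T)$, are positive integers. A resource with label $S$ is acceptable to a buyer of type $T$ exactly when $S\subseteq T$.

Assign each buyer a uniformly random resource whose label is a thinning of her type. This is a fractional perfect matching between buyers and units. Hence $\opt=n$, and an integral allocation attains it.

\medskip\noindent\textbf{Writing the history of a stage.} Fix a priority rule. We build the arrival order in stages $s=1,\dots,L$, and choose one feature $k_s$ in each. In stage $s$, let
\[
V=V_s:=[d]\setminus\{k_1,\dots,k_{s-1}\}.
\]
A label or type is \emph{live} if it is contained in $V$. For each live type $T$, create $qN(T)$ \emph{slots} of type $T$. Slots are only a bookkeeping device. Their number is
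\[
\ell=\ell_s:=nq(1-q)^{s-1},
\]
and the type of a uniformly random slot has law $\mu_q^V$. A list of subsets of $V$ is \emph{matchable} if its members can be assigned to distinct slots whose types contain them.

We extend the sales history by outcomes $o_1,\dots,o_\ell\in[m]\cup\{\phi\}$. Let $S_t$ be the label of $o_t$, where $\phi$ has label $\emptyset$. A set $X\subseteq V$ is \emph{open at step $t$} if the list $S_1,\dots,S_{t-1},X$ is matchable. The outcomes are defined as follows.
\begin{quote}
At step $t$, take the order that the rule assigns to the history so far. Let $o_t$ be its first option that is either $\phi$, or a resource that has a unit left and a live label open at step $t$.
\end{quote}
By induction, $S_1,\dots,S_t$ is matchable for every $t\le\ell$, since $\emptyset$ is open as long as a slot remains. Fix an assignment of $S_1,\dots,S_\ell$ to the slots. It uses every slot. Let $T_t\supseteq S_t$ be the type of the slot assigned to step $t$. \emph{None of this depends on $k_s$.}

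Every $X\subseteq V$ is open at step $1$. Let $\tau(X)\in[\ell]$ be the last step at which $X$ is open. Then $X$ is open exactly at the steps $t\le\tau(X)$. Also, $\tau(\emptyset)=\ell$, and $X\subseteq Y$ implies $\tau(X)\ge\tau(Y)$. The function $\tau$ tells us which buyers can explain an outcome.

\begin{Claim}\label{clm:explain}
If $S_t\subseteq X\subseteq V$ and $\tau(X)\ge t$, then a buyer of type $X$ who arrives at step $t$ chooses $o_t$.
\end{Claim}
\begin{proof}
Every resource acceptable to her has a label contained in $X$, and this label is live and open at step $t$. So all of her options were candidates for $o_t$. Moreover, $o_t$ is one of her options.
\end{proof}

The next lemma shows that the type $T_t$ always qualifies.

\begin{Lemma}\label{lma:level}
For every step $t$, we have $\tau(T_t)=\tau(S_t)\ge t$.
\end{Lemma}

\noindent\textbf{One more feature rarely matters.} We want the type $T_t+k$ to qualify as well, for most $t$ and $k$. This will follow from our main lemma.

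\begin{Lemma}\label{lma:pivotal}
For all $0<p<q<1$, $C\ge1$ and $\zeta>0$, there is a $d_0$ with the following property. Let $V$ be a finite set with $|V|\ge d_0$, and let $h:2^V\to\R$ be non-decreasing under inclusion. Let $(S,T)$ be a random pair of subsets of $V$ such that
\begin{itemize}
\item $S\subseteq T$ and $h(S)=h(T)$ always;
\item $T\sim\mu_q^V$, and $\Pr[S=X]\le C\cdot\mu_p^V(X)$ for every $X\subseteq V$.
\end{itemize}
Then $\Pr[h(T+k)\ne h(T)]\le\zeta$ for an independent uniform $k\in V$.
\end{Lemma}

The threshold $d_0$ does not depend on $h$. This is what makes $m$ independent of $B$. Lemmas \ref{lma:level} and \ref{lma:pivotal} are proved in Appendix \ref{app:lower}. We first use them to prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\zeta=\eta/4$. Both $(1-q)^L$ and $(1-p)^L$ tend to $1/e$ as $L$ grows, so we can fix $L$ with
\begin{equation}\label{eq:L}
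1-2(1-q)^L+(1-p)^L\le1-1/e+\eta/2 .
\end{equation}
Let $d_0$ be given by Lemma \ref{lma:pivotal} with $C=eL+1$. Choose $d>d_0+L$ so large that at most a $\zeta$ fraction of the resources have labels of size above $q(d-L)$. This is possible because $p<q$. Call those labels \emph{large}.

In stage $s$ we write the history as above, then draw $k=k_s$ uniformly from $V_s$, and then choose the buyers.

\medskip\noindent\textbf{Few steps are spoiled.} Call step $t$ \emph{spoiled} if $\tau(T_t+k)\ne\tau(T_t)$. We claim that, given $k_1,\dots,k_{s-1}$, the expected number of spoiled steps is at most $\zeta\ell$.

Pick $t\in[\ell]$ uniformly and let $T=T_t$, so that $T\sim\mu_q^V$. If $\tau(T)<\ell$, let $S=S_t$. Otherwise let $S$ be a thinning of $T$. In both cases $S\subseteq T$ and $\tau(S)=\tau(T)$, by Lemma \ref{lma:level} in the first case and by monotonicity in the second.

In the first case $S_t\neq\emptyset$, because $\tau(\emptyset)=\ell$. So step $t$ sells a unit with label $S_t$, and each unit is sold at most once. Counting units in the first case, and using the law of a thinning in the second, we get
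\[
\Pr[S=X]\le\frac{n(1-p)^{s-1}\mu_p^V(X)}{nq(1-q)^{s-1}}+\mu_p^V(X)\le(eL+1)\cdot\mu_p^V(X),
\]
where we used $(1-q)^{s-1}\ge(1-1/L)^{L-1}\ge1/e$. Lemma \ref{lma:pivotal} with $h=-\tau$ proves the claim.

\medskip\noindent\textbf{Choosing the buyers.} We maintain the invariant that, before stage $s$, at most $(s-1)qN(T)$ buyers of each live type $T$ have been used. Since $sq\le1$, at least $qN(T)$ are unused. We assign unused buyers to the steps in three passes.
\begin{enumerate}
\item Each step with $k\in T_t$ gets a buyer of type $T_t$.
\item Each unspoiled step with $k\notin T_t$ gets a buyer of type $T_t+k$, if one is left.
\item Each remaining step gets a buyer of type $T_t$.
\end{enumerate}
Passes 1 and 3 need at most $qN(T)$ buyers of each type $T$, and types without $k$ are used only in pass 3. So the assignment is possible and preserves the invariant. By Lemma \ref{lma:level} and Claim \ref{clm:explain}, these buyers produce exactly the outcomes $o_1,\dots,o_\ell$.

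Call a buyer a \emph{stray} of stage $s$ if her type is live, contains $k$, and she is still unused after the stage. For a live type $X\ni k$, the number of steps with $T_t\in\{X,X-k\}$ is
\[
qN(X)+qN(X-k)=qN(X)+(1-q)N(X)=N(X).
\]
Either all buyers of type $X$ have been used, or every unspoiled step among these received one. So the stage has at most as many strays as spoiled steps. Over all stages, the expected number of strays is at most $\zeta\sum_s\ell_s\le\zeta n$.

\medskip\noindent\textbf{Counting the sales.} After stage $L$, the unused buyers arrive in any order. Call a unit \emph{surviving} if its label is contained in $V_{L+1}=[d]\setminus\{k_1,\dots,k_L\}$. An unused buyer who is not a stray has her type contained in $V_{L+1}$, so she can buy only surviving units. Therefore
\[
\#\text{sales}\ \le\ \#\text{surviving units}+\#\text{strays}+\#\text{non-surviving units sold in the stages}.
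\]
There are exactly $n(1-p)^L$ surviving units, and at most $\zeta n$ units with large labels.

The set of units sold in stage $s$ is determined by $k_1,\dots,k_{s-1}$. Consider one of them whose label is not large. Each of $k_s,\dots,k_L$ is uniform on at least $d-L$ features, so the unit survives with conditional probability at least $(1-q)^{L-s+1}$. Hence
\begin{align*}
\frac{\E[\#\text{sales}]}{n}
&\le(1-p)^L+2\zeta+\sum_{s=1}^Lq(1-q)^{s-1}\big(1-(1-q)^{L-s+1}\big)\\
&=(1-p)^L+2\zeta+1-2(1-q)^L\ \le\ 1-1/e+\eta,
\end{align*}
using $Lq=1$ and \eqref{eq:L}. Some choice of $k_1,\dots,k_L$ does no better than this expectation, and it defines the required arrival order.
\end{proof}

\subsection{Generic Distributions and Pricing Queries}

Teng and Wang observe that pricing queries cannot locate a very narrow value distribution \cite[Section 1.4.1]{TW26}. Their observation lets us remove the ties from our market.

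\begin{Theorem}\label{thm:lower-query}
Let $\eta\in(0,1/3)$, and let $m,B,n$ be as in Theorem \ref{thm:lower}. Fix any integer $Q$ and any learner that is given $\esopt=n$ and $\beta=2$ and makes at most $Q$ pricing queries. There is a generic unit-demand instance with these parameters on which, with probability at least $1-\eta$, the learned rule has welfare at most $(1-1/e+3\eta)\cdot\opt$ in some arrival order.
\end{Theorem}
\begin{proof}
Keep the acceptable sets of Theorem \ref{thm:lower}. For $\alpha\in[0,\eta]^m$ and $\sigma\in(0,\eta]$, let buyer $i$ value an acceptable resource $j$ at $1+\alpha_j+\sigma\xi_{ij}$, with independent $\xi_{ij}$ uniform on $[0,1]$. This instance is generic, and $n\le\opt\le2n$.

Fix the learner's coins $\omega$. Each query has at most $m+1$ possible answers, so the learner has finitely many possible outputs. Each output posts finitely many price vectors, as there are finitely many sales histories. Let $P_\omega$ be the finite set of all these vectors. It depends on neither $\alpha$ nor $\sigma$. Let $\Delta(\omega,\alpha)$ be the smallest gap between two of the numbers
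\[
0,\quad1+\alpha_1-\lambda_1,\quad\dots,\quad1+\alpha_m-\lambda_m,
\]
minimized over $\bl\in P_\omega$. For uniformly random $\alpha$, we have $\Delta>0$ almost surely. So we can fix $\sigma$ with $\Pr_{\omega,\alpha}[\Delta\le\sigma]\le\eta$, and then fix $\alpha$ with $\Pr_\omega[\Delta\le\sigma]\le\eta$.

When $\Delta>\sigma$, every buyer ranks her options by the displayed numbers, whatever the $\xi_{ij}$ are. The learned rule then acts as a priority rule. By Theorem \ref{thm:lower}, in some order its welfare is at most $(1+2\eta)(1-1/e+\eta)\,n\le(1-1/e+3\eta)\cdot\opt$.
\end{proof}

\section{A Matching Rule for Arbitrary Requests}\label{sec:upper}

We now show that the constant in Section \ref{sec:lower} is the right one.

\begin{Theorem}\label{thm:upper}
Let $\eps\in(0,1/2]$, and consider any online resource allocation instance.
\begin{enumerate}[label=(\alph*)]
\item If $B_j\ge\eps^{-2}\ln(3m/\eps)$ for all $j$, then some blind rule has expected welfare at least $(1-1/e-3\eps)\cdot\opt$ in every arrival order, under arbitrary tie-breaking.
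\item If $B_j\ge\eps^{-2}\ln(3nm\beta/\eps)$ for all $j$, then a learner making $\mathrm{poly}(n,m,\beta,1/\eps)$ pricing queries outputs such a rule with probability at least $1-\eps$.
\end{enumerate}
\end{Theorem}

\subsection{Notations}

A \emph{plan} consists of a scale $W>0$ and, for each buyer $i$, a value $w_i\ge0$ and a bundle $\br_i\in[0,1]^m$. It is \emph{valid} if there are numbers $b_i\ge0$ such that
\begin{align}
&U_i(\bl)\ \ge\ b_i+\big(w_i-\ip{\bl}{\br_i}\big)^+\qquad\text{for all $i$ and all }\bl\in[0,W]^m,\label{eq:plan1}\\
&\sum_i\br_i\le\B+\one,\qquad\text{and}\qquad(1-\eps)\cdot\opt\le\sum_i(b_i+w_i)\le W.\label{eq:plan2}
\end{align}
The seller need not know the $b_i$. They account for value that queries cannot detect, such as rare and very high values. Given a plan, define
\[
\Phi(\bz):=W\sum_{j\in[m]}e^{\eps(z_j+1-B_j)},\qquad
\Psi(\by,\bx):=\sum_{i\in[n]}w_i(1-e^{-x_i})-\Phi\Big(\by+\sum_{i\in[n]}x_i\br_i\Big).
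\]
Here $\by$ is the amount sold, and $x_i\in[0,1]$ is the fraction of $\br_i$ still reserved. Algorithm \ref{alg:reserve} uses only the plan and the sales history, so it is a blind rule.

\begin{algorithm}[h]
\caption{\textsc{Pricing with Shrinking Reservations}}\label{alg:reserve}
\KwIn{a plan $(W,\{w_i,\br_i\}_{i\in[n]})$, budgets $\B$, error parameter $\eps$}
$\by^{1}\gets\mathbf 0$ and $\bx^{0}\gets\one$.\\
\For{$t=1,\dots,n$}{
Let $\bx^t$ be the lexicographically first maximizer of $\Psi(\by^t,\bx)$ over $\mathbf 0\le\bx\le\bx^{t-1}$.\\
Let $\bz^t=\by^t+\sum_ix^t_i\br_i$, and post the prices $\bl^t=\nabla\Phi(\bz^t)$.\\
Observe the consumption $\ba^t$ of the arriving buyer, and set $\by^{t+1}\gets\by^t+\ba^t$.
}
\end{algorithm}

\subsection{Proof of Theorem \ref{thm:upper}}

\noindent\textbf{Finding a valid plan.} For part (a), let $w_i$ and $\br_i$ be buyer $i$'s expected value and expected consumption in an optimal LP solution. Let $W=\opt$ and $b_i=0$. Then \eqref{eq:plan2} is immediate, and \eqref{eq:plan1} holds because a buyer can follow the LP solution or buy nothing. For part (b) we use the following lemma, proved in Appendix \ref{app:upper}.

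\begin{Lemma}\label{lma:learn}
Suppose $B_j\ge1$ for all $j$. With $\mathrm{poly}(n,m,\beta,1/\eps)$ pricing queries, one can compute a plan with $W=n\beta\cdot\esopt$ that is valid with probability at least $1-\eps$.
\end{Lemma}

Fix a valid plan and an arrival order. In both parts, the budget assumption gives
\begin{equation}\label{eq:budget}
mW\cdot e^{-\eps^2B_j}\le\eps\cdot\opt/3\qquad\text{for all }j.
\end{equation}
Write $\Psi_t=\Psi(\by^t,\bx^t)$, and let $\rev=\sum_t\ip{\bl^t}{\ba^t}$ be the revenue.

\medskip\noindent\textbf{Bounding the revenue.} For $\ba\in[0,1]^m$ we have $\Phi(\bz+\ba)-\Phi(\bz)\le e^\eps\ip{\nabla\Phi(\bz)}{\ba}$. Since $\bx^t$ is feasible in round $t+1$, it follows that $\Psi_{t+1}\ge\Psi_t-e^\eps\ip{\bl^t}{\ba^t}$. Hence
\begin{equation}\label{eq:rev}
e^\eps\cdot\rev\ge\Psi_1-\Psi_t\qquad\text{for every }t\in[n].
\end{equation}

\noindent\textbf{Bounding the utility.} If $x_i^t>0$, then decreasing $x_i^t$ is feasible and does not increase $\Psi$. This gives $\ip{\bl^t}{\br_i}\le w_ie^{-x_i^t}$. So, whether or not $x^t_i$ is positive,
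\begin{equation}\label{eq:foc}
\big(w_i-\ip{\bl^t}{\br_i}\big)^+\ge w_i(1-e^{-x_i^t}).
\end{equation}
Call round $t$ \emph{safe} if $\Phi(\bz^t)\le W$. In a safe round, $y_j^t\le z_j^t\le B_j-1$ for all $j$. Thus every decision fits in the inventory, and $\bl^t\in[0,W]^m$.

If buyer $i$ arrives in round $t$, let $G_i=b_i+w_i(1-e^{-x_i^t})$ when that round is safe, and let $G_i=0$ otherwise. Her request is independent of the past, and her utility is never negative. By \eqref{eq:plan1} and \eqref{eq:foc}, her expected utility is at least $\E[G_i]$.

\medskip\noindent\textbf{Putting everything together.} We claim that every run satisfies
\begin{equation}\label{eq:path}
e^\eps\cdot\rev+\sum_iG_i\ \ge\ \Psi_1+\sum_ib_i .
\end{equation}
Suppose all rounds are safe. Since $\bx^t\ge\bx^n$ and $\Phi\ge0$, we have $\sum_iG_i\ge\sum_ib_i+\Psi_n$, and \eqref{eq:path} follows from \eqref{eq:rev} with $t=n$. Suppose instead that round $t$ is not safe. Then $\Psi_t\le\sum_iw_i-W\le-\sum_ib_i$ by \eqref{eq:plan2}, and \eqref{eq:path} follows from \eqref{eq:rev} for this $t$.

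To bound $\Psi_1$, evaluate $\Psi(\mathbf 0,\cdot)$ at $(1-\eps)\one$. Using $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$, then \eqref{eq:plan2} and \eqref{eq:budget}, we get
\[
\Psi_1\ge(1-1/e)(1-\eps)\sum_iw_i-W\sum_je^{2\eps-\eps^2B_j}\ge(1-1/e)(1-\eps)\sum_iw_i-\eps\cdot\opt .
\]
Welfare is revenue plus utility. By \eqref{eq:path} and \eqref{eq:plan2}, its expectation is at least
\[
e^{-\eps}\Big(\Psi_1+\sum_ib_i\Big)\ge\big((1-1/e)(1-\eps)^3-\eps\big)\cdot\opt\ge(1-1/e-3\eps)\cdot\opt .
\]
This proves Theorem \ref{thm:upper}.\qed

\appendix

\section{Standard Inequalities}

\begin{Fact}[Noise and variance; see {\cite[Chapter 8]{OD14}}]\label{fact:noise}
Let $Y_1\sim\mu_q^K$, and obtain $Y_2$ by resampling each coordinate of $Y_1$ independently with probability $\rho$. For every $g:2^K\to\R$,
\[
\E\big[(g(Y_1)-g(Y_2))^2\big]\ge2\rho\cdot\mathrm{Var}[g(Y_1)].
\]
\end{Fact}
Indeed, in the $q$-biased Fourier basis the left side equals $2\sum_{J\subseteq K}(1-(1-\rho)^{|J|})\,\hat g(J)^2$.

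\begin{Fact}[Online gradient descent \cite{Zin03}]\label{fact:ogd}
Consider a compact convex set of Euclidean diameter $D$ and any sequence of $H$ linear losses with gradients of norm at most $G$. Projected gradient descent with step size $D/(G\sqrt H)$ has average regret at most $DG/\sqrt H$ against every point of the set.
\end{Fact}

\section{Omitted Proofs from Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lma:level}}

Let $u=\tau(S_t)$. We have $u\ge t$ by the choice of $o_t$, and $\tau(T_t)\le u$ because $S_t\subseteq T_t$. It remains to show that $T_t$ is open at step $u$. For this it suffices to match the steps before $u$ without using the slot assigned to step $t$.

Let $M$ be our fixed assignment, restricted to the steps before $u$. If $u=t$, then $M$ is such a matching.

Suppose $u>t$, and add a copy of step $t$ with the same label. Since $S_t$ is open at step $u$, the steps before $u$ can be matched together with the copy. So there is an $M$-augmenting path from the copy to a free slot. If this path visits step $t$, keep only the part from step $t$ onward. If it does not, then it also avoids the slot of step $t$, and we replace the copy by step $t$.

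Either way, we have an alternating path from step $t$ to a free slot that avoids the slot of step $t$. Unmatch step $t$ and augment along this path. All steps before $u$ are matched again, and the slot of step $t$ is free.\qed

\subsection{Proof of Lemma \ref{lma:pivotal}}

Let $\sigma_k=\Pr[h(T+k)\ne h(T)]$, and let $\sigma$ be the average of $\sigma_k$ over $k\in V$. For $K,X\subseteq V$, define
\[
A_K(X):=\E_{Y\sim\mu_p^K}\Big[\sgn\Big(h(X)-h\big((X\setminus K)\cup Y\big)\Big)\Big]\in[-1,1],
\]
where $\sgn(0)=0$. This measures the tendency of $h$ to drop when the coordinates in $K$ are redrawn at bias $p$. We show that $A_K(S)$ has a positive mean, proportional to $\sigma$, at every size of $K$. We then show that the functions $A_K$ at widely separated sizes are nearly orthogonal under $\mu_p^V$. Since $S$ has bounded density, both can hold only if $\sigma$ is small.

\begin{Claim}\label{clm:drift}
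For every $K\subseteq V$ and $k\in K$, we have $\E[A_K(S)]\ge(q-p)\,\sigma_k/3$.
\end{Claim}
\begin{proof}
We have $h(S)=h(T)$, and $h((S\setminus K)\cup Y)\le h((T\setminus K)\cup Y)$ for every $Y$. So $A_K(S)\ge A_K(T)$, and it suffices to bound $\E[A_K(T)]$.

Condition on $T\setminus K$. For $Y\subseteq K$, put
\[
F(Y)=h((T\setminus K)\cup Y),\qquad g(Y)=\E_{Y'\sim\mu_q^K}\big[\sgn(F(Y)-F(Y'))\big].
\]
The function $g$ is non-decreasing, takes values in $[-1,1]$, and has mean zero under $\mu_q^K$. The conditional mean of $A_K(T)$ equals $-\E_{Y\sim\mu_p^K}[g(Y)]$.

Draw $Y_1\sim\mu_q^K$, and mark each coordinate independently with probability $\rho=1-p/q$. Obtain $Y_2$ from $Y_1$ by resampling the marked coordinates, and obtain $Y_0$ by deleting them. Then $Y_0\sim\mu_p^K$ and $g(Y_0)\le\min\{g(Y_1),g(Y_2)\}$. By Fact \ref{fact:noise},
\begin{equation}\label{eq:drift}
-\E[g(Y_0)]\ge\tfrac12\,\E|g(Y_1)-g(Y_2)|\ge\tfrac14\,\E\big[(g(Y_1)-g(Y_2))^2\big]\ge\tfrac\rho2\,\E[g(Y_1)^2].
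\end{equation}

Let $Z_1,Z_2,Z_3$ be independent copies of $F(Y_1)$. Then $\E[g(Y_1)^2]=\E[\sgn(Z_1-Z_2)\sgn(Z_1-Z_3)]$. Sum this product over the three choices of the distinguished index. The sum is $0$ if the three values are equal, and $1$ otherwise. Hence
\[
\E[g(Y_1)^2]\ge\tfrac13\Pr[Z_1\ne Z_2].
\]
By Jensen's inequality,
\begin{align*}
\Pr[Z_1=Z_2]&=\sum_z\Pr[F(Y_1)=z]^2\le\E\Big[\sum_z\Pr[F(Y_1)=z\mid Y_1-k]^2\Big]\\
&=1-2q(1-q)\Pr[F(Y_1+k)\ne F(Y_1-k)]\\
&=1-2q\Pr[F(Y_1+k)\ne F(Y_1)].
\end{align*}
Substituting into \eqref{eq:drift} and averaging over $T\setminus K$ gives $\E[A_K(T)]\ge\rho q\,\sigma_k/3=(q-p)\,\sigma_k/3$.
\end{proof}

Fix an integer $R\ge2$. Let $\kappa_1=1$ and $\kappa_{i+1}=R^2\kappa_i^2$, and assume $|V|\ge\kappa_R$. Let $K_i$ consist of the first $\kappa_i$ elements of a uniformly random ordering of $V$, independent of everything else. Write $A_i=A_{K_i}$.

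\begin{Claim}\label{clm:orth}
For $X\sim\mu_p^V$, we have $\E\big[(\sum_{i=1}^RA_i(X))^2\big]\le2R$.
\end{Claim}
\begin{proof}
Each diagonal term is at most $1$. So it suffices to show that $\E[A_i(X)A_j(X)]\le1/R$ for $i<j$.

First fix the ordering. Obtain $X'$ from $X$ by resampling the coordinates in $K_i$. By antisymmetry, $A_i(X)$ has mean zero given $X\setminus K_i$. Therefore $\E[A_i(X)A_j(X')]=0$, and
\[
\E[A_i(X)A_j(X)]\le\E|A_j(X)-A_j(X')|\le\sum_{k\in K_i}I_k,
\]
where $I_k$ is the expected absolute change of $A_j(X)$ when coordinate $k$ alone is resampled. The last inequality resamples the coordinates of $K_i$ one at a time.

The function $A_j$ is non-decreasing in each coordinate $k\in K_j$, because the set $(X\setminus K_j)\cup Y$ does not depend on that coordinate. For such $k$,
\[
I_k=2p(1-p)\,\E[A_j(X+k)-A_j(X-k)]=2\,\E\big[A_j(X)\,(\one[k\in X]-p)\big].
\]
Summing over $K_j$ gives
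\[
\sum_{k\in K_j}I_k\le2\,\E\big|\,|X\cap K_j|-p\kappa_j\big|\le\sqrt{\kappa_j}.
\]
Now average over the ordering. The numbers $I_k$ depend only on $K_j$, and given $K_j$, the set $K_i$ is a uniformly random subset of it of size $\kappa_i$. Hence $\E[A_i(X)A_j(X)]\le\kappa_i/\sqrt{\kappa_j}\le1/R$.
\end{proof}

To finish, apply Claim \ref{clm:drift} to each $K_i$, with $k$ the first element of the ordering. This element is uniform on $V$. Then use the Cauchy--Schwarz inequality, the density bound on $S$, and Claim \ref{clm:orth}:
\[
R\cdot\frac{(q-p)\,\sigma}{3}\le\E\Big[\sum_{i=1}^RA_i(S)\Big]\le\bigg(\E\Big[\Big(\sum_{i=1}^RA_i(S)\Big)^2\Big]\bigg)^{1/2}\le\sqrt{2CR}.
\]
So $\sigma\le\zeta$ once $R\ge18C/((q-p)^2\zeta^2)$. The lemma holds with $d_0=\kappa_R$ for such an $R$.\qed

\section{Omitted Proof from Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lma:learn}}

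Let $W=n\beta\cdot\esopt$, $\delta=\eps\cdot\esopt/(4n)$, and $b_i=U_i(W\one)$. Let $\bc_i(\bl)$ be the expected consumption returned by a query to buyer $i$ at prices $\bl$. A buyer facing $\bl'$ can keep the decision she made at $\bl$, so
\begin{equation}\label{eq:subgrad}
U_i(\bl')\ge U_i(\bl)+\ip{\bl-\bl'}{\bc_i(\bl)}.
\end{equation}
Thus $-\bc_i(\bl)$ is a subgradient of the convex Lipschitz function $U_i$. For $\bl\in[0,W]^m$ it follows that
\[
U_i(\bl)-b_i=\int_0^1\big\langle W\one-\bl,\ \bc_i\big(\bl+s(W\one-\bl)\big)\big\rangle\,ds .
\]
One query at a uniformly random $s$ gives an unbiased estimate of this integral, with values in $[0,mW]$.

\medskip\noindent\textbf{The procedure.} Run projected gradient descent on $[0,W]^m$ for $H=\lceil(nmW/\delta)^2\rceil$ rounds. At the iterate $\bl^t$, average fresh queries to obtain, for each $i$, estimates $\hat\bc_i^t\in[0,1]^m$ and $\hat u_i^t$ with
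\[
\|\hat\bc_i^t-\bc_i(\bl^t)\|_1\le\delta/W,\qquad\big|\hat u_i^t-(U_i(\bl^t)-b_i)\big|\le\delta .
\]
Since $W/\delta=4n^2\beta/\eps$, Hoeffding's inequality and a union bound show that $\mathrm{poly}(n,m,\beta,1/\eps)$ queries make all these estimates accurate with probability at least $1-\eps$. Assume that they are.

The loss in round $t$ is $\bl\mapsto\ip{\bl}{\B-\sum_i\hat\bc_i^t}$. The gradients have norm at most $n\sqrt m$ and the diameter is $W\sqrt m$. By Fact \ref{fact:ogd}, the average regret is at most $\delta$. Output
\[
\br_i=\frac1H\sum_t\hat\bc_i^t,\qquad
w_i=\Big(\frac1H\sum_t\big(\hat u_i^t+\ip{\bl^t}{\hat\bc_i^t}\big)-2\delta\Big)^+ .
\]

\noindent\textbf{Verifying \eqref{eq:plan1}.} For $\bl\in[0,W]^m$, inequality \eqref{eq:subgrad} gives
\[
U_i(\bl)-b_i\ge\hat u_i^t+\ip{\bl^t-\bl}{\hat\bc_i^t}-2\delta\qquad\text{for every }t.
\]
We also have $U_i(\bl)\ge b_i$, because $\bl\le W\one$. If $w_i>0$, averaging over $t$ and combining the two bounds gives \eqref{eq:plan1}. If $w_i=0$, the second bound alone gives it.

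\medskip\noindent\textbf{Verifying \eqref{eq:plan2}.} Serving buyer $i$ alone is feasible, so $U_i(\mathbf 0)\le\opt$. By \eqref{eq:plan1} at $\bl=\mathbf 0$,
\[
\sum_i(b_i+w_i)\le n\cdot\opt\le W .
\]
On the other hand, for every $\bl\in[0,W]^m$,
\begin{align*}
\sum_i(b_i+w_i)&\ge\frac1H\sum_t\sum_i\big(U_i(\bl^t)+\ip{\bl^t}{\hat\bc_i^t}\big)-3n\delta\\
&\ge\opt-\frac1H\sum_t\Big\langle\bl^t,\ \B-\sum_i\hat\bc_i^t\Big\rangle-3n\delta\\
&\ge(1-\eps)\cdot\opt+\Big\langle\bl,\ \sum_i\br_i-\B\Big\rangle .
\end{align*}
The second line is weak duality. The third uses the regret bound and $4n\delta\le\eps\cdot\opt$. Taking $\bl=\mathbf 0$ gives $\sum_i(b_i+w_i)\ge(1-\eps)\cdot\opt$. Taking $\bl$ to be $W$ times the $j$-th unit vector gives $W(\sum_ir_{i,j}-B_j)\le W$. Hence $\sum_i\br_i\le\B+\one$.\qed

\end{document}
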